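\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\ob}{\mathbf{0}}

\title{A Pigeonhole Proof of the Noise Lower Bounds for\\ Randomized Smoothing Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing certifies a classifier by adding noise to its input, and it is natural to ask how little noise can suffice. Zheng, Wang, Li and Xu give an answer for their notion of $D_{MR}$ robustness: certifying an $\ell_p$ radius $r$ at level $\epsilon$ in dimension $d$ requires noise of expected $\ell_\infty$-norm $\Omega(rd^{1/2-1/p}/\sqrt{\epsilon})$. The Gaussian mechanism meets this bound within a factor $O(\sqrt{\log d})$. In this paper, we prove the bound in a few lines from H\"older's inequality and the pigeonhole principle. One argument covers every $p$, every dimension, and noise that depends arbitrarily on the input. It also shows that the noise is this large with probability at least $1-e^{-d/4}$. Finally, we use the same argument to close the $\sqrt{\log d}$ gap in the $\ell_2$-norm case.
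\end{abstract}

\section{Introduction}

Neural networks can be misled by very small perturbations of their inputs \cite{szegedy}. Randomized smoothing \cite{lecuyer,li,cohen} defends against such perturbations by classifying a noisy copy of the input, and its guarantee holds for any network. Since the noise also lowers accuracy, one would like to use as little of it as possible.

Zheng, Wang, Li and Xu \cite{zheng} assess smoothing mechanisms on this basis. They define robustness through R\'enyi divergences and measure noise by its expected $\ell_\infty$-norm. Their main theorem says that, for $p\ge2$ and $\epsilon\le O(1)$, an $(r,D_{MR},\|\cdot\|_p,\epsilon)$-robust mechanism with noise magnitude $\alpha\le O(1)$ must have
\begin{equation}\label{eq:goal}
\alpha\ \ge\ \Omega\!\left(\frac{r\,d^{1/2-1/p}}{\sqrt{\epsilon}}\right).
\end{equation}
The cases $p=2$ and $p=\infty$ are the assessment criteria in their Sections 5 and 6, and general $p$ is in their Appendix D. Known approaches to bounds of this type rely on fingerprinting codes, Hadamard matrices, Banach space cotype, or group privacy combined with mutual information. How much of this does \eqref{eq:goal} need?

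In this paper, we show that it needs none of it. Cut a large cube around the origin into cells. On input $\ob$, the mechanism is exponentially unlikely to hit one of them. Now walk the input to the center of that cell. By H\"older's inequality the cell is still unlikely when we arrive, so the noise must carry the input out of its own cell. Our contribution is three-fold:
\begin{itemize}
\item We prove \eqref{eq:goal} directly from the definition of robustness. The proof does not require the noise to be centered, to have a second moment, or to be independent of the input.
\item The same proof drops the hypothesis $\alpha\le O(1)$, relaxes $\epsilon\le O(1)$ to $\epsilon\le O(d)$, and gives a high-probability bound with an explicit constant.
\item By changing only the cells, we sharpen the assessment of the Gaussian mechanism. For $p=2$ it is asymptotically optimal among input-independent mechanisms, including the leading constant.
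\end{itemize}
{\em Section~\ref{sec:main} contains the entire proof of \eqref{eq:goal}. The supplementary results of Sections~\ref{sec:l2} and~\ref{sec:linf} are proved in the Appendix.}

\section{Related Work}\label{sec:related}

We know of three main approaches to lower bounds of this kind. The first is that of \cite{zheng}. It converts robustness into approximate differential privacy, restricts the inputs to $\{0,\frac12rd^{-1/p}\}^d$, clips and rescales the outputs, and invokes the lower bound of \cite{steinke} for one-way marginals, which rests on fingerprinting codes. We note that this reduction, as written, does not reach \eqref{eq:goal}. The invoked bound assumes that the rescaled error is at most $1/10$. Indeed, on the restricted inputs a constant map is perfectly robust and has error $\frac14rd^{-1/p}$. We obtain the missing factor $\sqrt{d/\epsilon}$ by using inputs that lie many radii apart.

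The second approach works with total variation. For input-independent noise, \cite{blum} proves two one-dimensional moment bounds and sums them over the rows of a Hadamard matrix, which bounds $\E\|\zb\|_2^2$ from below. \cite{yang} allows the noise to depend on the input and uses the theory of cotype, and \cite{kumar} treats particular families of noise. These papers assume less than $D_{MR}$ robustness, and our theorem does not replace theirs. In a related spirit, \cite{nikolov} bounds second moments of unbiased private mechanisms by the Hammersley--Chapman--Robbins inequality.

The third approach is the packing method of \cite{hardt}, which is {\em the closest to this paper}. $D_{MR}$ robustness is the zero-concentrated differential privacy of Bun and Steinke \cite{bun}, with inputs at distance at most $r$ regarded as neighbors, and \eqref{eq:goal} can be derived from their theory. That route proves a triangle-like inequality for R\'enyi divergences, deduces group privacy by induction, bounds the mutual information between input and output, and ends with a Fano-type inequality on a packing \cite[Sections 5--6]{bun}. See \cite[Appendix B]{blasiok} and \cite{fitzsimons} for later uses.

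We take from \cite{hardt,bun} the strategy of comparing distant inputs on many disjoint events. Our use of H\"older's inequality is also standard, under the name probability preservation \cite{langlois,mironov}, and together with group privacy it would imply Lemma~\ref{lem:walk} below. The simplification is to follow the probability of a single event along the path. We then never need the divergence between distant inputs, so the triangle-like inequality, the group privacy theorem, mutual information and Fano's inequality all drop out.

\section{Preliminaries}

A randomized mechanism $\M$ assigns to each $\xb\in\R^d$ a random vector $\M(\xb)=\xb+\zb$ in $\R^d$, whose law we denote by $P_\xb$. The law of the noise $\zb$ may vary with $\xb$. If it does not, we call $\M$ \emph{input-independent}. Throughout, $r,\epsilon>0$, logarithms are natural, and $1/\infty=0$. The R\'enyi divergence of order $\lambda>1$ is
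\[
D_\lambda(P\|Q)=\frac1{\lambda-1}\log\int\Big(\frac{dP}{dQ}\Big)^{\lambda}dQ
\]
if $P$ is absolutely continuous with respect to $Q$, and is infinite otherwise.

\begin{definition}[$D_{MR}$ Robustness \cite{zheng}]\label{def:robust}
$\M$ is $(r,D_{MR},\|\cdot\|_p,\epsilon)$-robust if $D_\lambda(P_{\xb'}\|P_{\xb})\le\epsilon\lambda$ whenever $\lambda>1$ and $\|\xb'-\xb\|_p\le r$.
\end{definition}

\begin{definition}[Noise Magnitude \cite{zheng}]
$\M$ has noise magnitude at most $\alpha$ if $\E\|\M(\xb)-\xb\|_\infty\le\alpha$ for all $\xb\in\R^d$. We write $\alpha(\M)\in[0,\infty]$ for the least such $\alpha$.
\end{definition}

\section{The Criterion for Assessment}\label{sec:main}

In this section, we first show that a very unlikely event stays unlikely when the input moves, and then apply this to one cell of a grid.

\subsection{Moving the Input}

\begin{lemma}[Unlikely Events Stay Unlikely]\label{lem:walk}
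Let $\M$ be $(r,D_{MR},\|\cdot\|_p,\epsilon)$-robust, and let $\|\xb'-\xb\|_p\le kr$ for an integer $k\ge1$. Then for every Borel set $A$ and every $t>0$,
\[
P_\xb(A)\le e^{-\epsilon(t+k)^2}\quad\Longrightarrow\quad P_{\xb'}(A)\le e^{-\epsilon t^2}.
\]
\end{lemma}

\begin{proof}
By dividing the segment from $\xb$ to $\xb'$ into $k$ equal steps, we may assume $k=1$. Let $L=dP_{\xb'}/dP_\xb$. Definition~\ref{def:robust} with $\lambda=t+1$ says that $\int L^{t+1}dP_\xb\le e^{\epsilon t(t+1)}$. By H\"older's inequality,
\[
P_{\xb'}(A)=\int_A L\,dP_\xb\ \le\ e^{\epsilon t}\,P_\xb(A)^{t/(t+1)}\ \le\ e^{\epsilon t-\epsilon t(t+1)}=e^{-\epsilon t^2}.\qedhere
\]
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}[$\ell_p$-norm Criterion]\label{thm:main}
Fix $C\ge1$ and let $m=\lceil e^{4C}\rceil$. Let $d\ge1$, $p\in[1,\infty]$ and $\epsilon\le Cd$. If $\M$ is $(r,D_{MR},\|\cdot\|_p,\epsilon)$-robust, then there is an input $\xb$ for which
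\[
\|\M(\xb)-\xb\|_\infty\ \ge\ \frac{r\,d^{1/2-1/p}}{2m\sqrt\epsilon}
\]
with probability at least $1-e^{-d/4}>\frac15$. In particular, $\alpha(\M)\ge\dfrac{r\,d^{1/2-1/p}}{10m\sqrt\epsilon}$.
\end{theorem}

\begin{proof}
Let $k\ge1$ be the largest integer with $\epsilon k^2\le Cd$. By maximality $\epsilon(2k)^2>d$, that is, $k>\frac12\sqrt{d/\epsilon}$.

Put $R=krd^{-1/p}$ and cut the cube $[-R,R]^d$ into $m^d$ disjoint open cubes of side $2R/m$. By the pigeonhole principle, one of these cells, $A$, has
\[
P_\ob(A)\le m^{-d}\le e^{-4Cd}\le e^{-\epsilon(2k)^2}.
\]
Its center $\xb$ satisfies $\|\xb\|_p\le d^{1/p}R=kr$, so Lemma~\ref{lem:walk} with $t=k$ gives
\[
P_\xb(A)\le e^{-\epsilon k^2}\le e^{-d/4}.
\]
Whenever $\M(\xb)\notin A$, we have $\|\M(\xb)-\xb\|_\infty\ge R/m\ge rd^{1/2-1/p}/(2m\sqrt\epsilon)$.
\end{proof}

If $\epsilon$ is at most a constant $C\ge1$, then $\epsilon\le Cd$ in every dimension. Thus Theorem~\ref{thm:main} gives \eqref{eq:goal} in full, including the criteria $\Omega(r/\sqrt\epsilon)$ for the $\ell_2$-norm and $\Omega(r\sqrt{d/\epsilon})$ for the $\ell_\infty$-norm.

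\section{Assessing the Gaussian Mechanism for $\ell_2$-norm Robustness}\label{sec:l2}

In this section, we recall how much noise the Gaussian mechanism needs, and then show that for $p=2$ this amount is essentially necessary.

\begin{theorem}[Gaussian Mechanism \cite{zheng}]\label{thm:gauss}
Let $p\in[2,\infty]$ and $\sigma=rd^{1/2-1/p}/\sqrt{2\epsilon}$. The mechanism with noise $\zb\sim\mathcal N(\ob,\sigma^2I_d)$ is $(r,D_{MR},\|\cdot\|_p,\epsilon)$-robust, and its noise magnitude is at most $rd^{1/2-1/p}\sqrt{\log(2d)/\epsilon}$.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:gauss} recover the conclusion of \cite{zheng} that the Gaussian mechanism is within $O(\sqrt{\log d})$ of optimal for every $p\ge2$. For $p=2$ the gap disappears if we replace the grid by $d$ cells, one for each coordinate.

\begin{theorem}[Sharp $\ell_2$-norm Criterion]\label{thm:l2}
Let $\M$ be $(r,D_{MR},\|\cdot\|_2,\epsilon)$-robust, and put
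\[
\beta=\frac r{\sqrt\epsilon}\Big(\sqrt{\log d}-\sqrt\pi-\sqrt\epsilon\Big).
\]
Then $\alpha(\M)\ge\beta/3$. If $\M$ is input-independent, then $\alpha(\M)\ge\beta$.
\end{theorem}

Hence, for bounded $\epsilon$ and $d\to\infty$, the optimal noise magnitude of an input-independent mechanism is $(1+o(1))\,r\sqrt{(\log d)/\epsilon}$, and the Gaussian mechanism achieves it. Letting the noise depend on the input saves at most a constant factor.

\begin{remark}
The order $\sqrt{\log d}$ corresponds to the lower bound for private histograms in \cite{bun}. What Theorem~\ref{thm:l2} adds is the leading constant. For mean squared error under approximate differential privacy, asymptotic optimality of Gaussian noise is studied in \cite{wei}.
\end{remark}

\section{Assessing the Gaussian Mechanism for $\ell_\infty$-norm Robustness}\label{sec:linf}

We did not optimize the constant in Theorem~\ref{thm:main}. In high dimension, a much better one comes from using the $2^d$ orthants as cells.

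\begin{theorem}[Explicit $\ell_\infty$-norm Criterion]\label{thm:linf}
If $\M$ is input-independent and $(r,D_{MR},\|\cdot\|_\infty,\epsilon)$-robust, then
\[
\alpha(\M)\ \ge\ \frac r{\sqrt\epsilon}\Big(\sqrt{d\log2}-\tfrac12\sqrt\pi-\sqrt\epsilon\Big).
\]
\end{theorem}

\begin{remark}
For $\epsilon\le1$ and $p=\infty$, the ratio between the bounds of Theorems~\ref{thm:gauss} and~\ref{thm:linf} is below $3.7$ for CIFAR-10 ($d=3072$) and below $4.3$ for ImageNet ($d=150528$). These figures involve no hidden constants.
\end{remark}

\begin{remark}
The $\ell_p$ ball of radius $r$ contains the $\ell_\infty$ ball of radius $rd^{-1/p}$. Theorem~\ref{thm:linf} therefore holds for any $\ell_p$-norm, with $rd^{-1/p}$ in place of $r$ in the bound.
\end{remark}

\section{Conclusion}

In this paper, we derive the noise lower bounds of \cite{zheng} from H\"older's inequality and the pigeonhole principle. Varying the cells shows that (i) the Gaussian mechanism is asymptotically optimal among input-independent mechanisms for $\ell_2$-norm robustness, and (ii) it is within a small explicit factor of the best such mechanism for $\ell_\infty$-norm robustness at common image sizes. We do not determine whether the $\sqrt{\log d}$ factor can be avoided when $p>2$.

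\appendix

\section{Omitted Proofs in Section~\ref{sec:l2}}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
This is the standard calculation. Completing the square gives $D_\lambda(P_{\xb'}\|P_\xb)=\lambda\|\xb'-\xb\|_2^2/(2\sigma^2)$ \cite[Lemma 2.5]{bun}. If $\|\xb'-\xb\|_p\le r$, then $\|\xb'-\xb\|_2\le rd^{1/2-1/p}$, so the divergence is at most $\epsilon\lambda$. For $\theta>0$, Jensen's inequality gives
\[
e^{\theta\,\E\|\zb\|_\infty}\le\sum_{i=1}^d\E\big[e^{\theta z_i}+e^{-\theta z_i}\big]=2d\,e^{\theta^2\sigma^2/2}.
\]
Taking $\theta=\sqrt{2\log(2d)}/\sigma$ yields $\E\|\zb\|_\infty\le\sigma\sqrt{2\log(2d)}$.
\end{proof}

For the remaining proofs we restate Lemma~\ref{lem:walk}. Given $N\ge1$, put $T=r\sqrt{(\log N)/\epsilon}-r$. If $s=\|\xb\|_p$ lies in $(0,T)$, then
\begin{equation}\label{eq:walk}
P_\ob(A)\le1/N\quad\Longrightarrow\quad P_\xb(A)\le e^{-\epsilon(T-s)^2/r^2}.
\end{equation}
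Indeed, $k=\lceil s/r\rceil$ and $t=(T-s)/r$ satisfy $t+k\le\sqrt{(\log N)/\epsilon}$, so $1/N\le e^{-\epsilon(t+k)^2}$.

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
Take $N=d$, so that $\beta=T-r\sqrt{\pi/\epsilon}$. We may assume $\beta>0$. Let $\eb_1,\dots,\eb_d$ be the standard basis.

The $d$ sets $A_i=\{\yb: y_i>y_j\text{ for all }j\ne i\}$ are disjoint, so some $i$ has $P_\ob(A_i)\le1/d$. For $\xb=\beta\eb_i$, \eqref{eq:walk} gives $P_\xb(A_i)\le e^{-\pi}$. Every $\yb$ with $\|\yb-\xb\|_\infty<\beta/2$ lies in $A_i$. Hence $\alpha(\M)\ge(1-e^{-\pi})\beta/2\ge\beta/3$.

Now let $\M$ be input-independent, and fix $s\in(0,T)$. The $d$ sets
\[
B_i=\{\yb:\ |y_i|\ge s\text{ and }|y_j|<s\text{ for all }j\ne i\}
\]
are disjoint, so some $i$ has $P_\ob(B_i)\le1/d$. If $\|\zb\|_\infty<s$, then $\zb+s\eb_i$ or $\zb-s\eb_i$ lies in $B_i$, according to the sign of $z_i$. By \eqref{eq:walk},
\[
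\Pr(\|\zb\|_\infty<s)\le P_{s\eb_i}(B_i)+P_{-s\eb_i}(B_i)\le2e^{-\epsilon(T-s)^2/r^2}.
\]
Therefore
\[
\E\|\zb\|_\infty\ge\int_0^T\Pr(\|\zb\|_\infty\ge s)\,ds\ge T-2\int_0^\infty e^{-\epsilon w^2/r^2}dw=\beta.\qedhere
\]
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:linf}}

\begin{proof}[Proof of Theorem~\ref{thm:linf}]
Take $N=2^d$. We may assume $T>0$. Some open orthant $A$ has $P_\ob(A)\le2^{-d}$. Let $\ub\in\{-1,1\}^d$ be its sign vector, and let $s\in(0,T)$. If $\|\zb\|_\infty<s$, then $\zb+s\ub\in A$. By \eqref{eq:walk},
\[
\Pr(\|\zb\|_\infty<s)\le P_{s\ub}(A)\le e^{-\epsilon(T-s)^2/r^2}.
\]
Integrating over $s$ as above gives $\E\|\zb\|_\infty\ge T-\frac12r\sqrt{\pi/\epsilon}$, which is the stated bound.
\end{proof}

\end{document}
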